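# A SHORT PROOF OF THE TOUIL–FATHI-HAFSHEJANI ITERATION BOUND, AND WHY IT DOES NOT CLOSE THE LARGE-UPDATE GAP

Claude

*Autonomous unpublished manuscript*

Touil and Fathi-Hafshejani bounded the number of iterations of a kernel-based interior-point method by $4(1+8\lambda)\Psi_0^{1/2}\theta^{-1}\log\frac n\epsilon$. We give a short, self-contained proof of this theorem for their default step size, with the same constants and with $\theta^{-1}\log\frac n\epsilon$ taken to be at least one. The parameter $\lambda$ depends on the run, and we show that the $O(\sqrt n\log\frac n\epsilon)$ large-update complexity obtained by treating it as a constant is false. With threshold $\tau=n$ and an exactly centered start, the default step needs at least $2n\log\frac n{6\epsilon}$ iterations on every problem. For $\tau=n$, $\epsilon=1$ and fixed $\theta$, there are problems with admissible but badly centered starts on which any step sizes in $(0,1]$ need $\Omega(n/(\log n\log\log n))$ iterations.

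*Keywords:* linear programming, interior-point methods, kernel functions, large-update methods, lower bounds

*Classification:* 90C05, 90C51

## 1. INTRODUCTION

We study the pair of linear programming (LP) problems

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

with $A\in\mathbb R^{m\times n}$, under two standing assumptions:

- $(H_1)$ The rows of $A$ are linearly independent.
- $(H_2)$ Both problems are strictly feasible, that is, they have feasible points with $x>0$ and $s>0$.

Interior-point methods (IPMs), which go back to Karmarkar [6], reach accuracy $\epsilon$ in $O(\sqrt n\log\frac n\epsilon)$ iterations when the barrier parameter is reduced slowly. With large updates, the classical analysis of the logarithmic barrier gives $O(n\log\frac n\epsilon)$ [8]. Peng et al. [7] obtained $O(\sqrt n\log n\log\frac n\epsilon)$ with other kernel functions (KFs), and Bai et al. [4] developed the standard scheme for analyzing KFs. Ai and Zhang [1] removed the factor $\log n$ with a different algorithm, which uses two search directions. On the negative side, Todd and Ye [9] proved lower bounds of order $n^{1/3}$ for long-step methods, and Allamigeon et al. [2] showed that log-barrier path-following methods are not strongly polynomial.

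In 2025, Touil and Fathi-Hafshejani [10] considered the KF

$$\psi(t)=\frac{t^2-1}{2}+2\log\frac{1+t}{2t},\qquad t>0. \tag{1}$$

Their main result, [10, Theorem 3.5], is the iteration bound

$$4(1+8\lambda)\,\Psi_0^{1/2}\,\frac{\log(n/\epsilon)}{\theta},\qquad \Psi_0=\frac{5(\theta\sqrt n+\sqrt\tau)^2}{4(1-\theta)}. \tag{2}$$

Here $\theta$ and $\tau$ are parameters of the algorithm, and $\lambda$ is recalled in Section 3. Their proof follows the scheme of [4]. It estimates two inverse functions and imports a scaling theorem, two step-size lemmas and a lemma on nonlinear recurrences. From (2) they infer the large-update complexity $O(\sqrt n\log\frac n\epsilon)$.

### 1.1. Contribution

- We prove (2) for the default step size, with $\theta^{-1}\log\frac n\epsilon$ taken to be at least one (Theorem 3.2). None of the imported results is needed. Each step lowers the proximity function by $1/25$, and the proximity function is at most $\lambda^2/2$, so the theorem follows by counting.
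- We do not prove the inferred large-update complexity, because it is false. For $\tau=n$ it fails on every problem if the default step is used from an exactly centered start (Proposition 4.1). For suitable problems and badly centered admissible starts, it fails for all step sizes in $(0,1]$ (Theorem 4.4).

Lemma 2.1 (i)–(ii), the default step and its decrease estimate are known [4, 7], and we give direct proofs of them. Counting steps by a constant decrease is the classical argument for the logarithmic barrier [8]. The simplification comes from the scalar inequality in Lemma 2.1 (iii) and from the observation that $\lambda$ dominates the gradient norm.

Section 2 describes the algorithm and the KF, and Section 3 completes the proof. Section 4 contains the lower bounds, which the proof does not use. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf e$ is the all-ones vector. Products, quotients and square roots of vectors are componentwise.

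## 2. SEARCH DIRECTION AND KERNEL FUNCTION

For each $\mu>0$ there is a unique strictly feasible triple with $xs=\mu\mathbf e$, called the $\mu$-center [8]. Given any strictly feasible $(x,y,s)$, put

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\tfrac12\|\nabla\Psi(v)\|.$$

The search direction of [10] is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\,\nabla\Psi(v). \tag{3}$$

Since $\Delta x^T\Delta s=0$, the scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal. Hence

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2=4\sigma^2. \tag{4}$$

A step of size $\alpha$ produces

$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}. \tag{5}$$

**Algorithm 1.** The input consists of $\tau\ge1$, $\epsilon>0$, $\theta\in(0,1)$ and a strictly feasible triple that is *admissible*, meaning that $\Psi(v)\le\tau$ for $\mu=1$. The vector $v$ always refers to the current $x$, $s$ and $\mu$.

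```
μ := 1
while nμ ≥ ε do                       (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                 (inner iteration)
        solve (3) and choose a step size α
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

### 2.1. The kernel function and its properties

Differentiating (1) gives

$$\psi'(t)=t-\frac2t+\frac2{1+t},\qquad \psi''(t)=1+\frac2{t^2}-\frac2{(1+t)^2}. \tag{6}$$

Thus $\psi(1)=\psi'(1)=0$, and $\psi''$ is decreasing and greater than $1$.

**Lemma 2.1.** For $t,u>0$ and $0<\theta<1$:

(i) $(t-1)^2\le2\psi(t)\le\psi'(t)^2$.

(ii) $\psi(\sqrt{tu})\le\frac12(\psi(t)+\psi(u))$.

(iii) $(1-\theta)\,\psi\big(t/\sqrt{1-\theta}\big)\le\big(\sqrt{\psi(t)}+\theta\big)^2$.

*Proof.* For (i), use $\psi''>1$. Taylor's formula at $1$ gives the left inequality. At $t$ it gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

For (ii), note that $\psi(t)=\frac12t^2+2\log(1+1/t)$ up to a constant. Then use $2tu\le t^2+u^2$ and $(1+1/\sqrt{tu})^2\le(1+1/t)(1+1/u)$.

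For (iii), put $\omega=\sqrt{1-\theta}\le1-\theta/2$. Since $\log z\le z-1$,

$$\psi(t/\omega)-\psi(t)=\frac{\theta t^2}{2(1-\theta)}+2\log\frac{t+\omega}{t+1}\le\frac{\theta t^2}{2(1-\theta)}-\frac\theta{1+t}.$$

Multiplying by $1-\theta$ yields

$$(1-\theta)\psi(t/\omega)\le\psi(t)+\theta\Big[\frac{t^2}2-\psi(t)-\frac1{1+t}\Big]+\theta^2.$$

By (i) and $\frac1{1+t}\ge\frac{3-t}4$, the bracket is at most $\frac54(t-1)\le\frac54\sqrt{2\psi(t)}\le2\sqrt{\psi(t)}$. □

Summing (iii) over the coordinates and applying the Cauchy–Schwarz inequality gives the effect of a $\mu$-update.

**Corollary 2.2.** If $\Psi(v)\le\tau$, then

$$\Psi\big(v/\sqrt{1-\theta}\big)\le\frac{(\sqrt\tau+\theta\sqrt n)^2}{1-\theta}=\frac45\Psi_0.$$

**Remark 2.3.** In [10], the bound $\Psi_0$ is derived from the inequality $(t-1)^2\le\psi(t)$, which fails at $t=3$. Corollary 2.2 shows that $\Psi_0$ is nevertheless valid.

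## 3. ANALYSIS OF THE ALGORITHM AND ITS COMPLEXITY

At an inner iteration, Lemma 2.1 (i) gives

$$1\le\tau<\Psi(v)\le2\sigma^2. \tag{7}$$

Let $\rho\in(0,1)$ be the solution of $\psi'(\rho)=-4\sigma$. This number is written $\rho(2\sigma)$ in [10]. The *default step size* is

$$\bar\alpha=1/\psi''(\rho).$$

The parameter in (2) is $\lambda=1+1/t_0$, where $t_0>0$ is a lower bound for the values of $\rho$ met during the run. See [10, (11)] and its use in [10, Corollary 3.2].

By (6), $2/\rho=4\sigma+\rho+\frac2{1+\rho}$. Since $0<\rho+\frac2{1+\rho}\le2$, we have

$$2\sigma<1/\rho\le2\sigma+1. \tag{8}$$

**Lemma 3.1.** An inner iteration with the default step preserves strict feasibility, and

$$\Psi(v_+)\le\Psi(v)-\tfrac1{25}.$$

*Proof.* For each $i$ we have $\psi'(v_i)\ge-2\sigma=\psi'(\rho)+2\sigma$. Hence $v_i>\rho$ and, as $\psi''$ decreases,

$$2\sigma\le\psi'(v_i)-\psi'(\rho)\le(v_i-\rho)/\bar\alpha.$$

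Let $d$ be $d_x$ or $d_s$. Then $|d_i|\le2\sigma$ by (4), so all coordinates are at least $\rho$ on the segment from $v$ to $v+\bar\alpha d$. By (5), this proves strict feasibility. It also shows that $\psi''\le1/\bar\alpha$ along the segment, whence

$$\Psi(v+\bar\alpha d)\le\Psi(v)+\bar\alpha\,\nabla\Psi(v)^Td+\tfrac12\bar\alpha\|d\|^2.$$

Average over the two choices of $d$. By Lemma 2.1 (ii), (4) and (5),

$$\Psi(v_+)\le\Psi(v)-2\bar\alpha\sigma^2+\bar\alpha\sigma^2=\Psi(v)-\bar\alpha\sigma^2.$$

Finally, (6), (8) and $\sigma^2>\frac12$ give

$$1/\bar\alpha\le\frac2{\rho^2}+\frac12\le8\sigma^2+8\sigma+\frac52\le(13+8\sqrt2)\sigma^2<25\sigma^2.\qquad\square$$

**Theorem 3.2.** Run Algorithm 1 with the default step size. Then each outer iteration contains at most $\min\{20\Psi_0,\ 16\lambda\Psi_0^{1/2}\}$ inner iterations. The total number of iterations, inner and outer together, is at most

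$$4(1+8\lambda)\,\Psi_0^{1/2}\max\Big\{1,\frac{\log(n/\epsilon)}\theta\Big\}.$$

*Proof.* Suppose that an outer iteration contains $K\ge1$ inner iterations, and let $\Psi_*$ be the value of $\Psi$ just after its $\mu$-update. Since $\Psi\ge0$, Lemma 3.1 and Corollary 2.2 give

$$K\le25\Psi_*\le20\Psi_0.$$

At the first inner iteration, (7) and (8) give $\Psi_*\le2\sigma^2<\lambda^2/2$. Therefore

$$K^2\le625\,\Psi_*^2\le625\cdot\frac{\lambda^2}2\cdot\frac45\Psi_0<256\,\lambda^2\Psi_0.$$

The $j$-th outer iteration takes place only if $n(1-\theta)^{j-1}\ge\epsilon$, which forces $j\le1+\theta^{-1}\log\frac n\epsilon$. So there are at most $2\max\{1,\theta^{-1}\log\frac n\epsilon\}$ outer iterations. Multiplying by $1+16\lambda\Psi_0^{1/2}$ and using $\Psi_0\ge1$ completes the proof. □

This is exactly (2) whenever $\log\frac n\epsilon\ge\theta$. The maximum only accounts for rounding: at $\epsilon=n$ the expression (2) vanishes, although one outer iteration is performed.

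The bound $20\Psi_0$ does not involve $\lambda$. For $\epsilon\le n/2$ it gives $O(\sqrt n\log\frac n\epsilon)$ iterations for small updates, where $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$. It gives $O(n\log\frac n\epsilon)$ for large updates, where $\tau=O(n)$ and $\theta$ is fixed.

## 4. LOWER BOUNDS FOR LARGE-UPDATE METHODS

By (7) and (8), $\lambda>\sqrt{2\tau}$ as soon as one inner iteration is performed. Thus $\lambda$ is not a constant when $\tau=\Theta(n)$, and (2) does not yield $O(\sqrt n\log\frac n\epsilon)$. We now show that no other analysis can yield it.

By (6), the last equation of (3) reads

$$s_i\Delta x_i+x_i\Delta s_i=\frac{2\mu}{1+v_i}-x_is_i. \tag{9}$$

Since $\Delta x^T\Delta s=0$, it follows that

$$x_+^Ts_+=(1-\alpha)\,x^Ts+\alpha\mu\sum_i\frac2{1+v_i}\ \ge\ (1-\alpha)\,x^Ts. \tag{10}$$

Take $\tau=n$. At termination, $n\mu<\epsilon$, and $\|v-\mathbf e\|^2\le2\Psi(v)\le2n$ by Lemma 2.1 (i). So the final duality gap satisfies

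$$x^Ts=\mu\|v\|^2\le(1+\sqrt2)^2n\mu<6\epsilon. \tag{11}$$

### 4.1. The default step size

**Proposition 4.1.** Let $\tau=n$ and start from the $1$-center. On every problem satisfying $(H_1)$ and $(H_2)$, and for every $\theta$, Algorithm 1 with the default step performs at least $2n\log\frac n{6\epsilon}$ inner iterations.

*Proof.* By (6), (7) and (8), $1/\bar\alpha\ge2/\rho^2-1>8\sigma^2-1>3n$. The initial gap is $n$. If the run has $N$ inner iterations, then (10) and (11) give $n(1-\frac1{3n})^N<6\epsilon$. It remains to use $-\log(1-\frac1{3n})\le\frac1{2n}$. □

For fixed $\theta$ and $\epsilon\le n/12$, the number of iterations in this setting is therefore $\Theta(n\log\frac n\epsilon)$.

**Remark 4.2.** One cannot instead read $t_0$ as a lower bound for the coordinates of $v$. Take $A=I$ and $b=c=\mathbf e$, and start from $x=s=\mathbf e$ with $\tau=n$. Then $v=t\mathbf e$ throughout, and a default step gives

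$$t_+^2-1=(t-1)\Big[(1-\bar\alpha)(1+t)-\frac{\bar\alpha}{1+t}\Big].$$

Since $\bar\alpha<\frac13$, we always have $t\ge1$. That reading would allow $\lambda=2$ in (2), contradicting Proposition 4.1 for large $n$.

### 4.2. Arbitrary step sizes

We use a small LP that approximates the region under the graph of the square root over a very long range. It adapts the folding construction of Ben-Tal and Nemirovski [5], and is closely related to the LPs of [2]. The idea that one step can only cross a stretch where each variable is roughly constant or roughly proportional to the gap is the polarization principle of [3]. Here (9) takes the place of the neighborhood assumption used in [2, 3].

Fix an integer $r\ge1$ and put

$$k=3(r+1),\qquad T_j=2^{2^{r-j}}\quad(0\le j\le r),\qquad R=T_0^2=4^{2^r}.$$

Take $k$ variables $u_j,p_j,q_j\ge0$ for $0\le j\le r$, and abbreviate $\xi_j=u_j+p_j$ and $\eta_j=u_j+q_j$. Let $(P_r)$ be the problem of minimizing $\xi_0$ subject to

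$$\eta_0=1,\qquad \xi_j=T_ju_{j-1},\qquad \eta_j=\frac{u_{j-1}+p_{j-1}+q_{j-1}}{T_j}\qquad(1\le j\le r).$$

The columns of $q_0,p_1,q_1,\dots,p_r,q_r$ form a triangular matrix with unit diagonal, so $(H_1)$ holds. Feasible points are obtained by choosing $\xi_0\ge0$ and then, successively, $u_j\in[0,\min\{\xi_j,\eta_j\}]$. Hence the optimal value is $0$, strictly feasible points exist, and the objective has bounded level sets. The last property is equivalent to strict dual feasibility, so $(H_2)$ holds.

Write $x_*$ for the variable $u_r$ and $s_*$ for its dual slack.

**Lemma 4.3.** Let $(x,y,s)$ be feasible for $(P_r)$ and its dual, with gap $\gamma=x^Ts\in[1/R,R]$. Then $x_*\le\sqrt\gamma$ and $s_*\le4\sqrt\gamma$.

*Proof.* The constraints give

$$\xi_j\eta_j=\xi_{j-1}\eta_{j-1}-p_{j-1}q_{j-1}. \tag{12}$$

Since $b^Ty\le0$, we obtain $x_*^2\le\xi_r\eta_r\le\xi_0=c^Tx\le\gamma$.

Now let $\hat x$ be the feasible point with $\xi_0=\gamma$ and $u_j=\min\{\xi_j,\eta_j\}$ for all $j$. At this point $p_jq_j=0$, so $\xi_j\eta_j=\gamma$ by (12). Put $\kappa_j=\max\{\xi_j/\eta_j,\ \eta_j/\xi_j\}$. Then $\kappa_0\le T_0^2$ and $\eta_j/\xi_j=\kappa_{j-1}/T_j^2$. As $T_{j-1}=T_j^2$, induction gives $\kappa_j\le T_j^2$. In particular $\kappa_r\le4$, so $\hat x_*=\sqrt{\gamma/\kappa_r}\ge\sqrt\gamma/2$. The second assertion follows from

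$$\hat x_*s_*\le\hat x^Ts=c^T\hat x-b^Ty=2\gamma-c^Tx\le2\gamma.\qquad\square$$

**Theorem 4.4.** Fix $\theta\in(0,1)$ and let $\tau=n$ and $\epsilon=1$. For all sufficiently large $n$, there are a problem with $n$ variables satisfying $(H_1)$ and $(H_2)$, and an admissible starting point, from which Algorithm 1 needs

$$\Omega\Big(\frac n{\log n\,\log\log n}\Big)$$

inner iterations. This holds for every choice of step sizes in $(0,1]$ that preserves strict feasibility.

*Proof.* Let $r$ be the largest integer with $5(r+1)2^r\le n$. Then $k=\Theta(\log n)$ and $\log R=\Theta(n/\log n)$. Append to $(P_r)$ a further $n-k$ variables of zero cost, each with its own constraint $x_i=1$. Start these at $x_i=s_i=1$, and start the block $(P_r)$ at its $(1/R)$-center. Since $\psi(t)\le2\log(1/t)$ for $t\le1$, the initial proximity is at most $k\log R\le n$. So the start is admissible.

Throughout the run, $(1-\theta)/n\le\mu\le1$. Let $\gamma$ denote the gap of the block $(P_r)$, which is initially $k/R$. System (3) splits over the blocks, so (10) also holds within this block.

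Consider a step taken while $1/R\le\gamma\le\mu$. Then $v_i\le1$ in the block, and (10) gives

$$(1-\alpha)\gamma+k\alpha\mu\le\gamma_+\le\gamma+2k\alpha\mu.$$

In particular, $\gamma\le\gamma_+\le1+2k\le R$ and $\alpha\le\gamma_+/\mu$. Lemma 4.3 thus applies both before and after the step. Together with (9), it yields

$$\alpha\mu\le(2-\alpha)x_*s_*+\frac{2\alpha\mu}{1+v_*}=(x_+)_*\,s_*+(s_+)_*\,x_*\le8\sqrt{\gamma\gamma_+}.$$

Hence $\gamma_+\le\gamma+16k\sqrt{\gamma\gamma_+}\le17k\sqrt{\gamma\gamma_+}$. We have shown that

$$\gamma\le\gamma_+\le(17k)^2\gamma,\qquad \alpha\le\gamma_+/\mu. \tag{13}$$

Suppose that the run terminates after $N$ inner iterations, where $(17k)^{2N}k/R\le n^{-3}$. For large $n$, induction with (13) gives $1/R\le\gamma\le n^{-3}\le\mu$ throughout. Every step size is therefore at most $n^{-2}/(1-\theta)$.

Also $N\le\log R\le n$, so the step sizes sum to at most $\frac12$ for large $n$. By (10), the final gap of the whole problem is at least $(n-k)/2$. This contradicts (11). Consequently,

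$$N>\frac{\log R-\log(kn^3)}{2\log(17k)}=\Omega\Big(\frac n{\log n\,\log\log n}\Big).\qquad\square$$

For these parameters, the complexity announced in [10] would be $O(\sqrt n\log n)$.

## 5. CONCLUSIONS AND REMARKS

The bound of [10, Theorem 3.5] follows from three scalar inequalities and one Taylor estimate. The proof shows that it is a consequence of the classical bound of $O(\Psi)$ steps per outer iteration, because $\lambda^2\ge2\Psi$ at every inner iteration.

The KF (1) does not close the gap between large- and small-update methods in Algorithm 1. With $\tau=n$, the default step is slow on every problem from an exactly centered start, and a line search over $(0,1]$ cannot achieve $O(\sqrt n\log\frac n\epsilon)$ from all admissible starts.

The starting point in Theorem 4.4 has very small coordinates $v_i$. We leave open the worst-case complexity of an exact line search from a well-centered start.
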